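# A Quasi-Polynomial Trade-off Between Reference Data and Memory in Kernel Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many two-sample problems one sample, of size $n_X$, is scarce, while the other, of size $n_Y$, comes from a simulator. When the covariance eigenvalues decay as $i^{-1/\gamma}$, the Nyström test of Chatalic, Letizia, Schreuder and Rosasco (2025) attains the minimax separation rate $n_X^{-1/2}$ in maximum mean discrepancy (MMD) with about $(n_X+n_Y)^\gamma$ stored points. We determine how far this number can be reduced by any single-pass test that sees the data only through kernel evaluations. For $n_Y\ge n_X^2$, the answer is
$$n_X^{\gamma/2}\exp\Big(-\Theta\big(\min\{\sqrt{\log n_Y},\ \log n_X\}\big)\Big).$$
A reference sample of polynomial size therefore saves more than any power of $\log n_X$, but cannot lower the exponent $\gamma/2$. To lower it, $n_X^{\Theta(\log n_X)}$ reference points are necessary and sufficient. The lower bound holds for the Gaussian kernel and Gaussian data, against adaptive tests with unlimited computation.

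## 1 Introduction

Suppose that we observe independent samples
$$X_1,\dots,X_{n_X}\overset{\text{i.i.d.}}{\sim}P,\qquad Y_1,\dots,Y_{n_Y}\overset{\text{i.i.d.}}{\sim}Q,$$
and must decide whether $P=Q$. Write $n=n_X+n_Y$. The two samples often play different roles. In collider physics, or when validating a generative model, $X$ is measured and $Y$ is a simulated *reference sample* that can be made much larger.

Chatalic et al. (2025) proposed a Nyström approximation of the MMD test with these applications in mind. It keeps some data points as landmarks and compares the others with them in one pass. Under eigenvalue decay $i^{-1/\gamma}$, it is minimax optimal with order $n^\gamma\log n$ landmarks. Its separation rate depends only on the smaller sample, whereas its number of landmarks grows with both. Discarding the surplus reference points reduces that number to $n_X^\gamma\log n_X$.

Surplus reference points cannot improve the minimax rate. We ask whether they can replace memory. Theorem 5.1 shows that they can, at a quasi-polynomial price. Storing a factor $F$ fewer than $n_X^{\gamma/2}$ points costs $\exp(\Theta(\log^2F))$ reference points, up to a polynomial in $n_X$, for all $F$ up to a fixed power of $n_X$.

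Both bounds come from one mechanism. Reference points let a test apply polynomials of the covariance operator to its stored points, and these polynomials remove noise. A recursive test can double the degree by multiplying its consumption of reference data. Our main technical result is that no test can do substantially better.

**Organization of the paper.** Section 2 sets up the problem and Section 3 discusses earlier work. Section 4 constructs the test. Section 5 states the guarantees and their main ingredients. Proofs are in the appendices.

| Symbol | Meaning |
|---|---|
| $\kappa,\ \phi,\ \mathcal H$ | Kernel, feature map and feature space |
| $C_P$ | Uncentered covariance operator of $P$ |
| $\gamma,\ a_\gamma$ | Parameters of the spectral decay |
| $w$ | Number of slots for data points |
| $w^\star$ | Least $w$ compatible with the minimax rate |

## 2 Background on testing

### 2.1 Kernel-based two-sample tests

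Throughout, $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$ is a measurable kernel with separable feature space $\mathcal H$ and $\sup_x\kappa(x,x)\le1$. Put
$$\mathrm{MMD}(P,Q)=\|\mathbf E_P\phi-\mathbf E_Q\phi\|,\qquad C_P=\mathbf E_P[\phi\otimes\phi].$$
A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ whenever $P=Q$. Its *power* against $(P,Q)$ is its rejection probability under that pair. The minimax separation rate in MMD is $\min(n_X,n_Y)^{-1/2}$ (Kim and Schrab, 2023).

We fix $\alpha,\beta\in(0,1/2)$, $\gamma\in(0,1]$ and $a_\gamma>1$.

**Definition 2.1 (Polynomial spectral decay).** $\mathcal D$ is the class of distributions $P$ with $\lambda_i(C_P)\le a_\gamma i^{-1/\gamma}$ for all $i\ge1$.

Chatalic et al. impose this decay on the pooled covariance, and note that it follows from decay of $C_P$ and $C_Q$. For $\gamma=1$ the condition is vacuous, since $\operatorname{tr}C_P\le1$. For every $P\in\mathcal D$ and $\lambda>0$,
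$$\sum_i\min\{\lambda_i(C_P),\lambda\}\le c_\gamma\lambda^{1-\gamma}.\tag{1}$$
Here $c_1=1$, and comparison with an integral gives $c_\gamma=a_\gamma^\gamma/(1-\gamma)$ for $\gamma<1$.

### 2.2 Tests that store few points

**Definition 2.2 (Streaming test).** A streaming test with $w$ slots starts with $S_1=\emptyset$. At step $t$, it does the following.

1. It chooses a sample and reads its next unread point $W_t$.
2. It receives the exact values $\kappa(W_t,W_i)$ for $i\in S_t\cup\{t\}$.
3. It chooses a set $S_{t+1}\subseteq S_t\cup\{t\}$ of at most $w$ points to keep.

Its choices and final decision are arbitrary measurable functions of a random seed and of all values received so far.

Only data points are counted. The test may remember every kernel value, and may interleave the samples adaptively. A Nyström statistic is computed in this way once its landmarks are in memory, and so is a block statistic.

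**Definition 2.3 (Memory requirement).** Given $c_0>0$, let $w^\star(n_X,n_Y)$ be the least $w\ge1$ with the following property. For every kernel, some streaming test with $w$ slots has level $\alpha$, and has power at least $1-\beta$ against all $P,Q\in\mathcal D$ with $\mathrm{MMD}(P,Q)^2\ge c_0/n_X$.

## 3 Related work

**Efficient kernel-based tests.** The quadratic-time test of Gretton et al. (2012) has been accelerated by blocking (Zaremba et al., 2013), thinning (Domingo-Enrich et al., 2023; Carrell et al., 2025) and Nyström projection (Chatalic et al., 2025). Random Fourier features (Choi and Kim, 2024) and fast summation (Choi et al., 2026) use the coordinates of the data, and fall outside Definition 2.2. To our knowledge, none of these methods uses surplus reference data to reduce memory.

**Lower bounds.** Cesa-Bianchi et al. (2015) and Fernandez et al. (2019) bound the number of kernel evaluations needed for learning. Budgets on stored points are classical in online kernel learning (Dekel et al., 2008). Trade-offs between samples and bits of memory were proved by Raz (2016) for parity learning and by Diakonikolas et al. (2019) for discrete testing. Our bound allows unlimited bits and superpolynomially many kernel evaluations.

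Wishart matrices and Chebyshev moment matching are established tools for matrix–vector query lower bounds (Braverman et al., 2020; Chewi et al., 2023). We use both. We also represent a score as a divergence, as is standard in Malliavin calculus (Gobet, 2001).

**Time–space trade-offs.** Our recursion follows the midpoint idea of Savitch (1970). A trade-off of the same shape is known for directed graph connectivity: Barnes et al. (1998) gave the algorithm, and Edmonds et al. (1999) a nearly matching lower bound in a pebble model. We know of no reduction between the two problems.

**Components of the test.** Landmarks are selected by a rejection-sampling form of randomly pivoted Cholesky (Chen et al., 2022; Epperly and Moreno, 2023). The filter is a scaled Newton–Schulz iteration (see Pan and Schreiber, 1991). Pairing independent batches is the idea behind cross-MMD (Shekhar et al., 2022).

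## 4 A test that trades reference data for memory

Assume that $n_Y\ge n_X^2$ and that $n_X$ is large. Set
$$R=\Big\lfloor\min\Big\{\tfrac17\sqrt{\log_2n_Y},\ \tfrac1{16}\log_2n_X\Big\}\Big\rfloor,\quad \Gamma=4^R,\quad \Lambda=\frac1{\lceil\sqrt{n_X/\Gamma}\,\rceil},\quad k=\lceil c_\gamma\Lambda^{-\gamma}\rceil .$$
Then $\Gamma\to\infty$ as $n_X\to\infty$, and
$$\Gamma\le n_X^{1/8},\qquad \Lambda^2/\Gamma\le1/n_X,\qquad \Gamma^{7/2}\Lambda\le1.\tag{2}$$

### 4.1 Choice of the landmarks

For a set $Z$ of landmarks, let $P_Z$ project onto the span of their features. Put $P_Z^\perp=I-P_Z$ and $\psi=P_Z^\perp\phi$.

Starting from $Z=\emptyset$, read $t_0=\lceil4\Lambda^{-1}\log n_X\rceil$ points from $Q$ and then $t_0$ points from $P$. Add each point $x$ to $Z$ with probability $\|\psi(x)\|^2$, computed for the current $Z$. For the final $Z$, write
$$\tilde C_P=P_Z^\perp C_PP_Z^\perp,\qquad C=\tilde C_Q=P_Z^\perp C_QP_Z^\perp .$$

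### 4.2 A recursive filter

A *sketch* reads $1/\Lambda$ fresh reference points, keeps each $y$ with probability $\|\psi(y)\|^2$, and forms the unbiased estimate of $C$
$$\hat C=\Lambda\sum_{y\text{ kept}}\frac{\psi(y)\otimes\psi(y)}{\|\psi(y)\|^2}.$$
Let $\hat A_0=P_Z^\perp$. For $j<R$, let $\hat A_{j+1}$ be the average of $4\Gamma^3$ independent copies of
$$\hat A_j-\frac{4^j}{\Lambda}\,\hat A_j'\,\hat C\,\hat A_j'',\tag{3}$$
where the four operators are independent and primes denote copies.

For stored sets $S,S'$, the matrix $(\langle\phi(x),\hat A_{j+1}\phi(x')\rangle)_{x\in S,x'\in S'}$ can be computed recursively. To evaluate the product in (3), store the set $S''$ kept by the sketch. Evaluate $\hat A_j'$ on $S\times S''$ and $\hat A_j''$ on $S''\times S'$, combine the two matrices, and discard $S''$. At most $R$ sketches are stored at any time.

### 4.3 The test statistic and the decision

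For a random operator $\hat H$ and integers $J,N$, define
$$U(\hat H,J,N)=\frac1J\sum_{i=1}^J\langle\Delta_i,\hat H_i\Delta_i'\rangle .$$
The $\hat H_i$ are independent copies of $\hat H$. Each $\Delta_i$ and $\Delta_i'$ averages $\phi(X)-\phi(Y)$ over $N$ fresh pairs.

> **Algorithm 1.** Set $B=\lceil200\log(1/\min(\alpha,\beta))\rceil$, $M=\lfloor n_X/(9B)\rfloor$ and $w=\lfloor2\Lambda^{-\gamma}\log^2n_X\rfloor$. Perform $B$ independent runs of the following steps.
>
> 1. Select the landmarks $Z$.
> 2. Compute $U=U_1+U_2+U_3$, where
> $$U_1=U(P_Z,1,M),\quad U_2=U\big(\Gamma\hat C/\Lambda,\,8^R,\lfloor M/8^R\rfloor\big),\quad U_3=U\big(\hat A_R,\lfloor M/k\rfloor,k\big).$$
> 3. Compute $U'=\sum_{i=1}^M(\xi_i-\xi_i')$. Here $\xi_i=\min\{1,\langle\phi(X),\hat A_R\phi(X')\rangle^2\}$ uses two fresh points from $P$ and a fresh copy of $\hat A_R$. The variable $\xi_i'$ is defined in the same way from $Q$.
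> 4. Raise an alarm if $U>0$ or $U'>0$.
>
> A run that would exceed $w$ slots stops without an alarm. Reject if more than $0.8B$ runs raise an alarm.

The term $U_1$ is a Nyström statistic. The term $U_2$ detects differences along eigenvectors of $C$ with eigenvalue above $\Lambda/\Gamma$, and $U_3$ covers the remaining directions. The filter is built from $Q$, so it may fail to remove the noise of $P$. Such a failure itself shows that $P\ne Q$, and $U'$ detects it.

**Computational and memory cost.** The batches in $U_1$ and $U_2$ are not stored: only their inner products with the landmarks or the current sketch are accumulated. A run therefore stores $Z$, at most $R$ sketches, and at most $4k$ further points. It reads at most $9M$ points from $P$.

One copy of $\hat A_R$ uses at most $(16\Gamma^3)^R\le2^{10R^2}\le n_Y^{10/49}$ sketches. The whole test thus reads $O(n_X^{3/2}n_Y^{10/49})=o(n_Y)$ reference points.

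## 5 Statistical guarantees

### 5.1 Level, power and optimality

**Theorem 5.1 (Main result: the memory requirement).** *For every sufficiently large $c_0$ there are constants $0<c<c'$ such that, for all sufficiently large $n_X$ and all $n_Y\ge n_X^2$,*
$$n_X^{\gamma/2}e^{-c'L}\ \le\ w^\star(n_X,n_Y)\ \le\ n_X^{\gamma/2}e^{-cL},\qquad L=\min\{\sqrt{\log n_Y},\ \log n_X\}.$$
*All constants depend only on $\alpha,\beta,\gamma,a_\gamma$ and $c_0$.*

For example, $n_Y=n_X^{100}$ still leaves $w^\star=n_X^{\gamma/2-o(1)}$. For each small fixed $\epsilon>0$, the least reference size giving $w^\star\le n_X^{\gamma/2-\epsilon}$ is $n_X^{\Theta(\log n_X)}$. These statements follow from the next two theorems.

**Theorem 5.2 (Level and power).** *For sufficiently large $c_0$ and $n_X$, and $n_Y\ge n_X^2$, Algorithm 1 is a streaming test with at most $4n_X^{\gamma/2}2^{-\gamma R}\log^2n_X$ slots. It has level $\alpha$ for every null distribution. It has power at least $1-\beta$ whenever $P,Q\in\mathcal D$ and $\mathrm{MMD}(P,Q)^2\ge c_0/n_X$.*

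**Theorem 5.3 (Lower bound).** *There is a constant $c_2=c_2(\gamma,a_\gamma)$ with the following property. Let $n_X,n_Y,w\ge1$ and $\varepsilon\in(0,1)$. For the kernel $e^{-\|x-y\|^2/2}$ in some dimension $d\le we^{c_2\sqrt{\log n}}$, there are Gaussian distributions $P,Q\in\mathcal D$ with*
$$\mathrm{MMD}(P,Q)^2\ \ge\ \varepsilon\,\frac{e^{-c_2\sqrt{\log n}}}{w^{1/\gamma}\sqrt{n_X}}$$
*such that the rejection probabilities of any streaming test with $w$ slots under $(P,Q)$ and under $(Q,Q)$ differ by at most $\varepsilon$.*

The test is allowed to know both distributions. The dimension must grow with $w$: for this kernel, storing an affinely independent set of at most $d+1$ points recovers all pairwise distances.

*Proof of Theorem 5.1.* The upper bound follows from Theorem 5.2, because $R\asymp L\ge\sqrt{\log n_X}$ absorbs the logarithms. Taking $\varepsilon=(1-\alpha-\beta)/2$ in Theorem 5.3 gives
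$$w^\star\ge(\varepsilon/c_0)^\gamma\, n_X^{\gamma/2}e^{-\gamma c_2\sqrt{\log n}}.$$
This is the lower bound when $L=\sqrt{\log n_Y}$. When $L=\log n_X$, use $w^\star\ge1$. ∎

### 5.2 Main ingredients for the power guarantee

**Lemma 5.4 (Landmarks).** *Uniformly over kernels and $P,Q\in\mathcal D$, the following holds with probability $1-o(1)$. We have $|Z|\le\Lambda^{-\gamma}\log^2n_X$, and both $\tilde C_P$ and $\tilde C_Q$ have norm at most $\Lambda$ and trace at most $k\Lambda$.*

On this event, an unfiltered block statistic for the residual has noise of order at most $\Lambda/\sqrt{n_X}$. Making this bound $1/n_X$ would cost about $n_X^{\gamma/2}$ slots. The filter gains a further factor $\sqrt\Gamma$. For a random operator, put $\|\hat H\|_\diamond=\sup_{\|f\|=1}(\mathbf E\|\hat Hf\|^2)^{1/2}$.

**Lemma 5.5 (Filter).** *Fix $Z$ with $\|C\|\le\Lambda$, and let $A=\mathbf E\hat A_R$. Then $A$ commutes with $C$, and*
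$$0\preceq A\preceq P_Z^\perp\preceq A+\frac\Gamma\Lambda C,\qquad\|AC\|\le\frac\Lambda\Gamma,\qquad\|\hat A_R-A\|_\diamond^2\le\frac1\Gamma,\qquad\|\hat C\|_\diamond^2\le2\Lambda^2 .$$

### 5.3 Main ingredients for the lower bound

We may assume $2\le w\le n$. With $K_1$ a large absolute integer, set
$$T=\lceil\sqrt{2\log_2n}\,\rceil,\quad D=2^T,\quad q=\lceil\log n\rceil+2,\quad m=K_1q^2D^6w,\quad d=mD+1,$$
$$\sigma_*=\frac12\Big(\frac{1-a_\gamma^{-\gamma}}d\Big)^{1/\gamma},\qquad\sigma_j=\sigma_*\sin^2\frac{j\pi}{2D}.$$
Let $P_\theta$ be the law of $(\sqrt{\sigma_1}\,g^1,\dots,\sqrt{\sigma_D}\,g^D,\sqrt\theta)$, where the $g^j$ are independent $\mathcal N(0,I_m)$ vectors. Let $Q=P_0$.

**Lemma 5.6 (The hard pair).** *For $0\le\theta\le\sigma_*$, we have $P_\theta\in\mathcal D$ and $\mathrm{MMD}(P_\theta,Q)^2\ge\theta/2$.*

Generate the point read at step $t$ from fresh vectors $g_t^j$. Let $s_t=1$ if it comes from the first sample, and $s_t=0$ otherwise. Each pair of points has a hidden vector $G_{it}=(\langle g_i^j,g_t^j\rangle)_{j\le D}\in\mathbb R^D$. We give the test the inner products
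$$\langle\sigma,G_{it}\rangle+\theta s_is_t,\qquad i\in S_t\cup\{t\},\tag{4}$$
which determine its kernel values. Write $\sigma^l$ for the entrywise powers of $\sigma=(\sigma_1,\dots,\sigma_D)$.

**Lemma 5.7 (A hidden direction).** *There is $b\in\mathbb R^D$ with $\langle b,\sigma\rangle=1$, $b\perp\sigma^2,\dots,\sigma^D$, and $|b|\le2D^2/\sigma_*$.*

By (4), increasing $\theta$ looks the same as moving each $G_{it}$ in the direction $s_is_tb$. This move also changes the law of later observations, and many reference points could reveal that change. The next lemma cancels it by moving the later hidden vectors in directions that (4) does not see.

Let $|S|\le w$, and let $G=(G^j)_{j\le D}$ be the positive definite $S\times S$ Gram matrices of the stored points. Let $p_G$ be the conditional density of the new *row* $(G_{it})_{i\in S\cup\{t\}}$. Put
$$\omega(G)=\max\{1,\ m\max_j\|(G^j)^{-1}\|\}.$$
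For a symmetric $S\times S$ array $H$ of vectors in $\mathbb R^D$, let $\partial_Hp_G$ be the derivative with respect to $G$ in the direction $H$. The symbol $|\cdot|$ denotes the Euclidean norm of all coordinates of an array.

**Lemma 5.8 (Compensation).** *There is an absolute constant $K_0$, independent of $K_1$, such that the following holds with $\eta=K_0qD^2\sqrt{w/m}$. Let $0\le h\le T$, and suppose that every entry of $H$ is orthogonal to $\sigma^i$ for $2\le i\le2^h$. Then there are vector fields $F_1,\dots,F_h$ and a function $\mathcal R$ of the new row such that*
$$\partial_Hp_G=-\sum_{l=1}^h\operatorname{div}(F_l\,p_G)+\mathcal R\,p_G .$$
*Every entry of $F_l$ is orthogonal to $\sigma^i$ for $1\le i\le2^{h-l}$, and*
$$\|F_l\|_{L^q(p_G)}\le\frac{\omega(G)|H|}{\sqrt w}\,\eta^l,\qquad\|\mathcal R\|_{L^q(p_G)}\le\frac{\omega(G)|H|}{\sqrt w}\,\eta^{h+2}.$$

Each correction must in turn be compensated. Every round halves the number of vanishing moments and gains a factor $\eta\asymp1/D$. We can afford $\log_2D$ rounds, which leave an error of order $D^{-\log_2D}$. This is the source of the quasi-polynomial rate.

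## 6 Conclusion

We determined the number of points that a minimax-optimal streaming kernel test must store when reference data are abundant, up to the constant multiplying $L$ in the exponent. The landmark count $n^\gamma\log n$ of Chatalic et al. can be brought below $n_X^{\gamma/2}$, and no reference sample of polynomial size improves that exponent.

Algorithm 1 establishes attainability, and its constants are not meant for practice. The lower bound concerns a single pass and access through kernel values. It leaves open adaptive tests with several passes, and the exact exponent of $w^\star$ when the reference sample is unlimited.

## Appendix A. Proofs for the level and the power

Implied constants in this appendix depend only on $\alpha,\beta,\gamma,a_\gamma$.

### A.1 Proof of Lemma 5.4

Consider either selection phase. Let $C_t$ be the residual covariance of the distribution being read, after $t$ points of that phase. Fix $\lambda>0$ and put $E_t=(C_t-\lambda I)_+$.

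Suppose that the next point is accepted, with normalized residual $f=\psi(x)/\|\psi(x)\|$. Then $C_{t+1}$ is the compression of $C_t$ to $f^\perp$. Its eigenvectors $f_i$ with eigenvalue above $\lambda$ are orthogonal to $f$, so
$$\operatorname{tr}E_{t+1}=\sum_i\langle f_i,(C_t-\lambda I)f_i\rangle\le\sum_i\langle f_i,E_tf_i\rangle\le\operatorname{tr}E_t-\langle f,E_tf\rangle .$$
Acceptance has probability $\|\psi(x)\|^2$. The conditional expected decrease is therefore at least $\operatorname{tr}(C_tE_t)\ge\lambda\operatorname{tr}E_t$, which gives
$$\mathbf E\operatorname{tr}(C_t-\lambda I)_+\le e^{-\lambda t}.\tag{5}$$

With $\lambda=\Lambda/2$, Markov's inequality yields $\mathbb P(\|C_{t_0}\|>\Lambda)\le2/(\Lambda n_X^2)=o(1)$. Compression does not increase any eigenvalue. Hence both norm bounds hold for the final $Z$, and (1) gives the trace bounds.

By (1) and (5), $\mathbf E\operatorname{tr}C_t\le c_\gamma\lambda^{1-\gamma}+e^{-\lambda t}$. Take $\lambda=(\log t_0)/t$ for $t\ge1$. The expected number of points accepted in a phase is then
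$$\sum_{t<t_0}\mathbf E\operatorname{tr}C_t\le2+\frac{c_\gamma}\gamma\,t_0^\gamma(\log t_0)^{1-\gamma}=O(\Lambda^{-\gamma}\log n_X).$$
Markov's inequality bounds $|Z|$. ∎

### A.2 Proof of Lemma 5.5

**Step 1: The mean.** By independence, $\mathbf E\hat A_j=r_j(C)P_Z^\perp$, where
$$r_0=1,\qquad r_{j+1}(x)=r_j(x)-4^jx\,r_j(x)^2/\Lambda .$$
For $x\in[0,\Lambda]$, put $y_j=4^jx\,r_j(x)/\Lambda$. Then $y_{j+1}=4y_j(1-y_j)$, so every $y_j$ lies in $[0,1]$. Since $r_{j+1}=r_j(1-y_j)$, we obtain
$$0\le r_j\le1,\qquad x\,r_R(x)\le\Lambda/\Gamma,\qquad1-r_R(x)\le\sum_{j<R}4^jx/\Lambda\le\Gamma x/\Lambda .$$
These are the claims about $A$.

**Step 2: The fluctuations.** The sketch averages $1/\Lambda$ independent random projectors of mean $C$. Thus $\mathbf E\hat C^2\preceq C^2+\Lambda C\preceq2\Lambda^2I$.

The norm $\|\cdot\|_\diamond$ is submultiplicative over independent factors. If $\|\hat A_j\|_\diamond\le2$, the operator (3) therefore has $\diamond$-norm at most $2+4^{j+1}\sqrt2\le2\Gamma$. Averaging $4\Gamma^3$ copies gives $\|\hat A_{j+1}-\mathbf E\hat A_{j+1}\|_\diamond^2\le1/\Gamma$. In particular $\|\hat A_{j+1}\|_\diamond\le2$, which completes the induction. ∎

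### A.3 Proof of Theorem 5.2

The sample budgets were checked in Section 4.3, and the slot bound follows from $\Lambda^{-1}\le2\sqrt{n_X/\Gamma}$. We first analyze one run without the limit on slots.

**Step 1: Level.** Let $P=Q$ and condition on $Z$. Exchanging $X$ and $Y$ in all primed batches changes the sign of $U$ and preserves its law. The variable $U'$ is also symmetric, and is independent of $U$. An alarm thus has probability at most $3/4$, and the slot limit only removes alarms. By Hoeffding's inequality, the test rejects with probability at most $e^{-B/200}\le\alpha$.

**Step 2: Mean and variance.** Let $P,Q\in\mathcal D$, and fix $Z$ as in Lemma 5.4. Put $\delta=\mathbf E_P\phi-\mathbf E_Q\phi$ and $\rho=\|\delta\|$. By Lemma 5.5,
$$\mu:=\mathbf EU=\langle\delta,(P_Z+\Gamma C/\Lambda+A)\delta\rangle\ge\rho^2 .$$
Let $\Sigma\preceq C_P+C_Q$ be the covariance of $\phi(X)-\phi(Y)$. Each of the three operators $\hat H$ has the same law as its adjoint. Expanding the batch averages around $\delta$ gives
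$$\operatorname{Var}U(\hat H,J,N)=\frac{\operatorname{Var}\langle\delta,\hat H\delta\rangle}J+\frac{2\,\mathbf E\|\Sigma^{1/2}\hat H\delta\|^2}{JN}+\frac{\mathbf E\|\Sigma^{1/2}\hat H\Sigma^{1/2}\|_{\rm HS}^2}{JN^2}.\tag{6}$$
The last two expectations are at most $\|\Sigma\|\,\|\hat H\|_\diamond^2\,\rho^2$ and $\|\Sigma\|\,\|\hat H\|_\diamond^2\operatorname{tr}\Sigma$, respectively. In all three statistics $JN\asymp n_X$.

Put $v_0=\rho^2/n_X+1/n_X^2$. Since $\operatorname{tr}\Sigma\le2$, we have $\operatorname{Var}U_1=O(v_0)$. For $U_2$ and $U_3$ we may replace $\Sigma$ by $P_Z^\perp\Sigma P_Z^\perp$, which has norm at most $2\Lambda$ and trace at most $2\min(1,k\Lambda)$.

For $U_2$, independence within a sketch gives
$$\operatorname{Var}\langle\delta,\Gamma\hat C\delta/\Lambda\rangle\le\Gamma^2\rho^2\langle\delta,C\delta\rangle/\Lambda\le\Gamma\mu^2 .$$
Here $J=\Gamma^{3/2}$ and $\|\hat H\|_\diamond^2\le2\Gamma^2$. By (6) and (2),
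$$\operatorname{Var}U_2\le\frac{\mu^2}{\sqrt\Gamma}+O\Big(\frac{\Gamma^2\Lambda\rho^2}{n_X}+\frac{\Gamma^{7/2}\Lambda}{n_X^2}\Big)=o(\mu^2)+O(v_0).$$

For $U_3$, put $h_0=k/n_X$ and
$$h_P=\mathbf E_{P\otimes P}\langle\phi(X),A\phi(X')\rangle^2=\|A^{1/2}\tilde C_PA^{1/2}\|_{\rm HS}^2 .$$
Define $h_Q$ likewise. Then $h_Q\le\|AC\|\operatorname{tr}C\le k\Lambda^2/\Gamma\le h_0$. Splitting $\hat A_R$ into its mean and its fluctuation bounds the last numerator in (6) by $(\sqrt{h_P}+\sqrt{h_Q})^2+4h_0$. Hence
$$\operatorname{Var}U_3\le\frac{\mu^2}\Gamma+O\Big(v_0+\frac{h_P}{kn_X}\Big).$$

**Step 3: Two cases.** If $h_P\le16h_0$, then $\operatorname{Var}U=o(\mu^2)+O(v_0)$. When $\rho^2\ge c_0/n_X$ and $c_0,n_X$ are large, Chebyshev's inequality gives $\mathbb P(U\le0)\le0.05$.

Suppose instead that $h_P>16h_0$. For two independent points from $P$, or two from $Q$,
$$\mathbf E\langle\phi(x),(\hat A_R-A)\phi(x')\rangle^2\le k\Lambda^2/\Gamma\le h_0 .$$
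Clipping to $[-1,1]$ is a contraction and leaves $\langle\phi(x),A\phi(x')\rangle$ unchanged. The triangle inequality in $L^2$ therefore gives $\mathbf E\xi_i\ge9h_0$ and $\mathbf E\xi_i'\le4h_0$. These variables lie in $[0,1]$, so $\xi_i-\xi_i'$ has mean at least $\mathbf E\xi_i/2$ and variance at most $2\mathbf E\xi_i$. Consequently
$$\mathbb P(U'\le0)\le\frac8{9Mh_0}=O(1/k)=o(1).$$

**Step 4: The slot limit.** The size of a sketch is binomial with mean at most $k$. It exceeds $6k$ with probability at most $2^{-6k}$. There are $\exp(O(\log^2n_X))$ sketches and $k\ge n_X^{7\gamma/16}$, so with probability $1-o(1)$ none exceeds $6k$. The run then needs at most $|Z|+(6R+4)k\le w$ slots.

Each run thus raises an alarm with probability at least $0.9$. Hoeffding's inequality bounds the type II error by $e^{-B/50}\le\beta$. ∎

## Appendix B. Proofs for the lower bound

Here $K$ denotes absolute constants that may change from line to line and do not depend on $K_1$.

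### B.1 Proof of Lemma 5.6

The functions $e^{-|x|^2/2}x^{\mathbf k}/\sqrt{\mathbf k!}$, for $\mathbf k\in\mathbb N^d$, form an orthonormal basis of the Gaussian RKHS. Every coordinate under $P_\theta$ satisfies $\mathbf Ex^{2l}/l!\le(2\sigma_*)^l$. The diagonal entries of $C_{P_\theta}$ in this basis are therefore at most $(2\sigma_*)^{k_1+\dots+k_d}$. Concavity of $x\mapsto x^\gamma$ and Bernoulli's inequality give
$$i\,\lambda_i(C_{P_\theta})^\gamma\le\operatorname{tr}C_{P_\theta}^\gamma\le\big(1-(2\sigma_*)^\gamma\big)^{-d}\le a_\gamma^\gamma .$$
The same argument applies to mixtures, and hence to the pooled covariance. Since $2\sigma_*d\le1$ and $\theta\le1/2$,
$$\mathrm{MMD}(P_\theta,Q)^2=2(1-e^{-\theta/2})\prod_{j=1}^D(1+2\sigma_j)^{-m/2}\ge\tfrac78e^{-1/2}\theta\ge\theta/2.\qquad∎$$

### B.2 Proof of Lemma 5.7

Let $\ell_0,\dots,\ell_D$ be the Lagrange polynomials for the nodes $0=\sigma_0<\dots<\sigma_D$, and put $b_j=\ell_j'(0)$. Then $f'(0)=\sum_{j=0}^Db_jf(\sigma_j)$ for every polynomial $f$ of degree at most $D$. Monomials give the stated identities for $b=(b_1,\dots,b_D)$.

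The product formula for $\ell_j$ shows that $b_j$ has sign $(-1)^{j-1}$. Take $f(x)=-\mathsf T_D(1-2x/\sigma_*)$, where $\mathsf T_D$ is the Chebyshev polynomial. Then $f(\sigma_j)=(-1)^{j-1}$, so $\sum_j|b_j|=f'(0)=2D^2/\sigma_*$. ∎

### B.3 Proof of Lemma 5.8

**Step 1: An identity for one block.** Write the new row as $(u^j,v^j)_{j\le D}$, where $u_i^j=\langle g_i^j,g_t^j\rangle$ and $v^j=|g_t^j|^2$. The blocks are independent, and we drop $j$ for the moment. Put
$$z=G^{-1}u,\qquad\chi=v-u^\top G^{-1}u,\qquad\nu=m-|S|\in[m/2,m].$$
Then $u\sim\mathcal N(0,G)$ and $\chi\sim\chi^2_\nu$ are independent. The block has density $p_\nu=\mathcal N_G(u)f_\nu(\chi)$, where $\mathcal N_G$ and $f_\nu$ are the Gaussian and chi-squared densities. From $2f_\nu'=f_{\nu-2}-f_\nu$ we get
$$2\partial_vp_\nu=p_{\nu-2}-p_\nu,\qquad\nabla_up_\nu=-z\,p_{\nu-2},\qquad\nabla_u^2p_\nu=zz^\top p_{\nu-4}-G^{-1}p_{\nu-2}.\tag{7}$$
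Differentiation with respect to $G$ gives
$$\partial_Hp_\nu=\tfrac12\big(z^\top Hz\,p_{\nu-2}-\operatorname{tr}(HG^{-1})\,p_\nu\big)=\tfrac12\operatorname{tr}(H\nabla_u^2)\,p_{\nu+2}.$$
Iterating the first identity in (7) gives
$$p_{\nu+2}=\sum_{l=1}^h(-2\partial_v)^{l-1}p_\nu+(-2\partial_v)^hp_{\nu+2}.$$
Summing over blocks, we obtain $\partial_Hp_G=\sum_{l=1}^h\mathcal L_lp_G+\mathcal Rp_G$, where
$$\mathcal L_l=\frac{(-2)^{l-1}}2\sum_{i,i'\in S}\sum_{j=1}^DH^j_{ii'}\,\partial_{u_i^j}\partial_{u_{i'}^j}\partial_{v^j}^{\,l-1},$$
$$\mathcal R=\frac{(-2)^h}2\sum_{j=1}^D\frac{(z^j)^\top H^jz^j\,f^{(h)}_{\nu-2}(\chi^j)-\operatorname{tr}(H^j(G^j)^{-1})\,f_\nu^{(h)}(\chi^j)}{f_\nu(\chi^j)}.$$

**Step 2: Writing $\mathcal L_lp_G$ as a divergence.** Let $\Pi$ be the orthogonal projector of $\mathbb R^D$ onto $\operatorname{span}(\sigma,\dots,\sigma^{2^{h-l}})$. Fix $i,i'$, and consider the $D$-vectors of derivatives
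$$\partial^{(1)}=\nabla_{u_i},\qquad\partial^{(2)}=\nabla_{u_{i'}},\qquad\partial^{(3)}=\dots=\partial^{(l+1)}=\nabla_v .$$
Telescoping gives
$$\prod_c\partial_j^{(c)}=\prod_c(\Pi\partial^{(c)})_j+\sum_{c=1}^{l+1}\big((I-\Pi)\partial^{(c)}\big)_j\,\mathcal M_{c,j},\qquad\mathcal M_{c,j}=\prod_{c'<c}(\Pi\partial^{(c')})_j\prod_{c'>c}\partial_j^{(c')}.$$
Multiply by $H^j_{ii'}$ and sum over $j$. An entrywise product of $l+1$ columns of $\Pi$ lies in $\operatorname{span}(\sigma^2,\dots,\sigma^{2^h})$, because $2\le l+1\le2^l$. The first term therefore vanishes, by the hypothesis on $H$.

Applied to $p_G$, the term indexed by $c$ equals $\partial^{(c)}\cdot(I-\Pi)y$, where $y=(H^j_{ii'}\mathcal M_{c,j}p_G)_{j\le D}$. Place the vector
$$-\tfrac12(-2)^{l-1}(I-\Pi)y/p_G$$
in the entry $u_i$, $u_{i'}$ or $v$ on which $\partial^{(c)}$ acts. Let $F_l$ be the sum of these fields over $i,i',c$. Then $\mathcal L_lp_G=-\operatorname{div}(F_lp_G)$, and every entry of $F_l$ lies in $\ker\Pi$.

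**Step 3: Moment bounds.** We claim that, for $\nu'\in\{\nu-4,\nu-2,\nu,\nu+2\}$ and $0\le a\le T$,
$$\big\|f^{(a)}_{\nu'}(\chi)/f_\nu(\chi)\big\|_{L^q}\le K\,(KqD/\sqrt m)^a.\tag{8}$$
Put $\tau=\max(\chi/m,m/\chi)$, so that $f_{\nu'}(\chi)/f_\nu(\chi)\le2\tau^2$. Apply Cauchy's estimate on the circle of radius $\epsilon\chi$ around $\chi$, with $\epsilon=1/(q\sqrt m)$. The inequality $\log|1+y|\le\operatorname{Re}y+|y|^2/2$ gives
$$\frac{|f_{\nu'}^{(a)}(\chi)|}{f_{\nu'}(\chi)}\le\frac{a!}{(\epsilon\chi)^a}\exp\Big(\frac{\epsilon|\chi-\nu'+2|}2+\frac{\nu'\epsilon^2}4\Big)\le K\Big(\frac{qD\tau}{\sqrt m}\Big)^a\exp\Big(\frac{|\chi-\nu|}{2q\sqrt m}\Big).$$
The chi-squared law satisfies $\mathbf Ee^{|\chi-\nu|/\sqrt m}\le K$, and $\|\tau\|_{L^s}\le K$ for integers $1\le s\le m/8$. Since $2q(T+2)\le m/8$, Cauchy–Schwarz proves (8).

Write $\omega=\omega(G)$. Each $z^j$ is a centered Gaussian vector of dimension at most $w$, with covariance at most $(\omega/m)I$. Hence, for all $j,j',j''$,
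$$\|H^jz^{j'}\|_{L^q}\le\sqrt{\frac{q\omega}m}\,|H^j|,\qquad\big\|(z^{j'})^\top H^jz^{j''}\big\|_{L^q}+\big|\operatorname{tr}(H^j(G^{j'})^{-1})\big|\le\frac{3q\omega\sqrt w}m\,|H^j|.\tag{9}$$
The $z$'s are independent of the $\chi$'s, and $\sum_j|H^j|\le\sqrt D\,|H|$. The bound on $\mathcal R$ now follows from (8) and (9).

For $F_l$, expand $\mathcal M_{c,j}$ into at most $D^l$ monomials, with coefficients in $[-1,1]$. After summation over $i,i'$, (7) shows that a monomial contributes one of the following, up to sign.

- If $c\le2$, it contributes a vector $H^jz^{j'}$ multiplied by at most $l$ ratios of the form (8). The ratios come from distinct blocks and carry $l-1$ derivatives in total.
- If $c\ge3$, which requires $l\ge2$, it contributes at most two terms. Each is a bilinear form or trace from (9), multiplied by such a product with $l-2$ derivatives.

By independence, the $L^q$ norm is at most $\omega|H^j|(KqD/\sqrt m)^l$ in the first case, and $\sqrt w$ times this in the second. Both are at most
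$$\omega|H^j|\,w^{-1/2}\big(KqD\sqrt{w/m}\big)^l .$$
Sum over the monomials and over $c$, apply Minkowski's inequality to the Euclidean norm in $j$, and use $\|I-\Pi\|\le1$. This gives the bound on $F_l$. ∎

### B.4 Proof of Theorem 5.3

By conditioning on its seed, we may take the test to be deterministic. We may also assume that it reads all $n$ points. Let $\Psi(\theta)$ be its rejection probability under $(P_\theta,Q)$.

Let $x_t=(G_{it})_{i\in S_t\cup\{t\}}$ be the hidden row at step $t$. If $i<i'$ both lie in $S_t$, then $i\in S_{i'}$. The Gram matrices $G_{S_t}$ thus consist of entries of earlier rows. For fixed $\theta$, the earlier rows determine $(s_t,S_t)$, and given these rows $x_t$ has density $p_t:=p_{G_{S_t}}$.

**Step 1: Conditioning of the Gram matrices.** We use Halko et al. (2011, Proposition A.3). If $\mathsf G$ is an $r\times m$ standard Gaussian matrix with $2\le r\le m$, then for $y>0$,
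$$\mathbb P(\|\mathsf G^\dagger\|\ge y)\le\Big(\frac{e\sqrt m}{(m-r+1)\,y}\Big)^{m-r+1}.$$
For $r\le m/2$, this implies
$$\mathbb P\big(m\|(\mathsf G\mathsf G^\top)^{-1}\|\ge y\big)\le(4e^2/y)^{m/4}.\tag{10}$$
Let $\omega_*$ be the maximum of $\omega(G_S)$ over all sets $S$ of at most $w$ points. By interlacing, it suffices to consider $|S|=w$. Since $Dn^w\le e^{m/4}$, a union bound gives $\mathbb P(\omega_*\ge y)\le(4e^3/y)^{m/4}$. Hence
$$\|\omega_*\|_{L^s}\le200\qquad(1\le s\le m/8).\tag{11}$$

**Step 2: A vector field that imitates the signal.** We define arrays $V_t^r$, for $0\le r\le T$, of the same shape as $x_t$. The definition is recursive in $t$. Let $H_t^r$ be the symmetric $S_t\times S_t$ array assembled from the earlier $V_i^r$, in the same way as $G_{S_t}$ is assembled from the earlier $x_i$. Set
$$V_t^0=(s_is_t\,b)_{i\in S_t\cup\{t\}},\qquad V_t^r=\sum_{l=1}^rF_l(H_t^{r-l})\quad(r\ge1),$$
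where Lemma 5.8 is applied to $H_t^{r'}$ with $G=G_{S_t}$ and $h=T-r'$.

By Lemma 5.7 and induction, every entry of $V_t^r$ is orthogonal to $\sigma^i$ for $2\le i\le2^{T-r}$. The hypothesis of Lemma 5.8 is therefore always met. For $r\ge1$, the entries are also orthogonal to $\sigma$. Thus $V_t=\sum_rV_t^r$ satisfies
$$\langle\sigma,(V_t)_i\rangle=s_is_t .\tag{12}$$

Fix a *pattern* $\pi=(s_t,S_t)_{t\le n}$, independently of the data. Its rows $x=(x_t)_t$ have joint density $p=\prod_tp_t$, and $V=(V_t)_t$ is a vector field in $x$. The product rule gives
$$\frac{\operatorname{div}(Vp)}p=\sum_t\frac1{p_t}\Big(\operatorname{div}_{x_t}(V_tp_t)+\sum_{r=0}^T\partial_{H_t^r}p_t\Big).$$
By Lemma 5.8, all terms containing an $F_l$ cancel. What remains is
$$\mathcal S:=-\frac{\operatorname{div}(Vp)}p=-\sum_t\langle V_t^0,\nabla_{x_t}\log p_t\rangle-\sum_t\sum_{r=0}^T\mathcal R(H_t^r).\tag{13}$$

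**Step 3: Integration by parts.** Keep $\pi$ fixed, and let $O_\theta(x)$ be the vector of observations (4). For a smooth, compactly supported $\varphi$, identity (12) gives $\partial_\theta\,\varphi(O_\theta)=V\cdot\nabla_x\,\varphi(O_\theta)$. Integrating by parts, and then over $\theta$, yields
$$\int\big(\varphi(O_\theta)-\varphi(O_0)\big)\,p\,dx=\int_0^\theta\!\!\int\varphi(O_\vartheta)\,\mathcal S\,p\,dx\,d\vartheta .\tag{14}$$

We check that there is no boundary term. The density $p$ lives on the open set where all $G^j_{S_t\cup\{t\}}$ are positive definite, and is smooth there. Let $\zeta$ be the sum of the traces of these matrices and of their inverses. Its sublevel sets are compact. The formulas of Section B.3 express $V$ and $\mathcal S$ as polynomials of degree $O(T)$ in the entries of $x$, the entries of the $(G^j_{S_t})^{-1}$, and the $1/\chi_t^j$. Each of these variables is bounded by $\zeta$. So $\mathcal S$ and $V\cdot\nabla\zeta$ are bounded by a multiple of $\zeta^{KT}$, which is integrable by (10). Multiplying $V$ by a smooth cutoff of $\zeta/y$ and letting $y\to\infty$ proves (14).

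Both sides of (14) integrate $\varphi$ against finite signed measures. The identity therefore extends to all bounded Borel functions. Apply it to the indicator of those observations on which the test follows $\pi$ and rejects, and sum over the finitely many patterns. We obtain
$$|\Psi(\theta)-\Psi(0)|\le\theta\sup_{0\le\vartheta\le\theta}\mathbf E_\vartheta|\mathcal S|,\tag{15}$$
where $\mathcal S$ is now evaluated along the pattern chosen by the test. The bounds below are uniform in $\vartheta$.

**Step 4: The corrections decay geometrically.** Let $\omega_t=\max_{i\le t}\omega(G_{S_i})$. It is determined before step $t$, is nondecreasing, and lies in $[1,\omega_*]$. Put
$$\mathcal E_r=\max_t\,|V_t^r|/\omega_t^{\,r},\qquad e_0=\sqrt{w+1}\,|b| .$$
Then $\mathcal E_0\le e_0$. The array $H_t^r$ takes its entries from at most $w$ earlier rows, using each entry at most twice. Therefore
$$|H_t^r|\le\sqrt{2w}\,\omega_t^{\,r}\mathcal E_r .\tag{16}$$
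Applying Lemma 5.8 conditionally on the earlier rows, and then (16), gives
$$\big\|V_t^r/\omega_t^{\,r}\big\|_{L^q}\le\sqrt2\sum_{l=1}^r\eta^l\,\|\mathcal E_{r-l}\|_{L^q}.$$
Taking the maximum over $t$ costs a factor $n^{1/q}\le e$. Since $e\sqrt2\le4$, induction on $r$ yields
$$\|\mathcal E_r\|_{L^q}\le(5\eta)^re_0 .\tag{17}$$

**Step 5: The score is small.** We have $\eta=K_0/(\sqrt{K_1}\,D)$. Choose $K_1$ large enough that $1000\eta\le1/D$. By Lemma 5.8, (16), Cauchy–Schwarz, (11) and (17),
$$\mathbf E|\mathcal R(H_t^r)|\le\sqrt2\,\eta^{T-r+2}\,\mathbf E[\omega_*^{r+1}\mathcal E_r]\le K\,1000^r\eta^Te_0 .$$
Since $D^T=2^{T^2}\ge n^2$, the double sum in (13) has $L^1$ norm at most $KnD^{-T}e_0\le Ke_0/n$.

The terms of the first sum in (13) are martingale differences, and vanish unless $s_t=1$. Each is a sum over $j$ of conditionally independent centered variables. By (7) and (8), its conditional second moment is at most $Ks_te_0^2\,\omega_t/m$. Since $\sum_ts_t=n_X$, (11) bounds the $L^2$ norm of this sum by $Ke_0\sqrt{n_X/m}$.

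Using $w\le\min(m,n)$ and Lemma 5.7, we conclude that
$$\mathbf E|\mathcal S|\le K|b|\sqrt{n_X}\le K_2D^2\sqrt{n_X}/\sigma_*$$
for an absolute constant $K_2\ge1$.

**Step 6: Conclusion.** Take $P=P_\theta$ with
$$\theta=\frac{\varepsilon\,\sigma_*}{K_2D^2\sqrt{n_X}}\le\sigma_* .$$
By (15), the rejection probabilities differ by at most $\varepsilon$. By Lemma 5.6, $P,Q\in\mathcal D$ and $\mathrm{MMD}(P,Q)^2\ge\theta/2$. Finally, both $D$ and $d/w$ are $e^{O(\sqrt{\log n})}$, and $\sigma_*$ equals $d^{-1/\gamma}$ times a constant depending only on $\gamma$ and $a_\gamma$. This gives the stated bounds on the dimension and on the MMD. ∎
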